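# A short proof of Osmolovskii's second-order sufficient condition for a weak local minimum under an inequality control constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short direct proof of a theorem of Osmolovskii (2022) on a Mayer problem with $C^2$ data, free endpoints and a regular control constraint $G(u)\le 0$. The theorem states that the cost grows quadratically near an extremal under two conditions: the quadratic form is coercive on the critical cone, and the Hamiltonian has local quadratic growth at the times when $H_u$ is small but nonzero. We keep the complementary slackness term in the expansion of the cost and show that it absorbs the error made by projecting the variation onto the critical cone. Only Taylor's formula and the inequalities of Cauchy–Schwarz and Gronwall are used. The proof also gives an explicit growth constant.

**Keywords:** critical cone, quadratic form, complementary slackness, second order optimality condition, weak local minimum, inequality control constraint

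## 1. Introduction

Consider the optimal control problem

$$\min\ J(x,u):=F(x(0),x(1)), \tag{1}$$

$$\dot x(t)=f(x(t),u(t))\quad\text{a.e. on }[0,1], \tag{2}$$

$$G(u(t))\le 0\quad\text{a.e. on }[0,1], \tag{3}$$

with $x\in W^{1,1}$, $u\in L^\infty$ and $C^2$ mappings $F:\mathbb R^{2n}\to\mathbb R$, $f:\mathbb R^{n+m}\to\mathbb R^n$, $G:\mathbb R^m\to\mathbb R$.

In this problem, coercivity of the second variation on the critical cone does not by itself guarantee a weak local minimum. One remedy is to require coercivity on a larger cone, in which the constraint is treated as an equality only where its multiplier exceeds a fixed threshold. For conditions of this kind, see Osmolovskii (1975), Dontchev, Hager, Poore and Yang (1995), and Casas, Mateos and Tröltzsch (2003).

Another remedy is to keep the critical cone and add a growth condition on the Hamiltonian $H$, as in Osmolovskii (2011, 2012). Osmolovskii (2022) proved that for problem (1)–(3) it is enough to impose local quadratic growth of $H$ on the set

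$$m(\varepsilon):=\{t\in[0,1]:\ 0<|H_u(\hat x(t),\hat u(t),\hat p(t))|<\varepsilon\} \tag{4}$$

for some $\varepsilon>0$. Here $(\hat x,\hat u)$ is the reference pair and $\hat p$ is its adjoint variable. This is the theorem that we reprove. The 2022 proof, an argument by contradiction in thirteen steps, is the simplest earlier one known to us, and the survey of Osmolovskii and Veliov (2025) refers to it for this result.

We take two ideas from that proof. One is to remove the control variation on a shrinking set of the form (4); compare the decomposition principle of Bonnans and Osmolovskii (2010). The other is to compare what remains with a critical direction.

The simplification comes from the slackness term $-\hat\lambda G(u)\ge0$, where $\hat\lambda$ is the multiplier of (3). Exploiting such a first-order term on the strongly active set is familiar from the theory with a fixed threshold. Here the threshold is the square root of the size of the variation, and all errors are measured against the squared norm of the variation *plus the integral of the slackness term*. One pointwise inequality, (20) below, then shows that the error of projection is negligible.

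As a result, the following parts of the 2022 proof are no longer needed:

- the sequence violating the growth estimate, and the a priori bound on the first-order term along it (Step 4° there);
- the distinction between two cases (Steps 6° and 7°);
- the second-order tangents and the reformulation of coercivity in their terms (Proposition 2.2 and Step 12°).

In addition, its three corrections of the control are replaced by one explicit projection. We use neither an enlarged cone nor a Legendre condition.

Section 2 contains the assumptions and the theorem. Section 3 contains the proof and ends with the modification needed for several constraints.

## 2. Main result

Assumptions 2.1–2.4 below are those of Osmolovskii (2022).

**Assumption 2.1** *If $G(u)=0$, then $G'(u)\ne0$.*

Write $w=(x,u)\in\mathcal W:=W^{1,1}\times L^\infty$ and $q=(x(0),x(1))$. Besides the uniform norm $\|w\|_\infty$, we use the norm

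$$\|w\|_*:=\big(\|x\|_\infty^2+\|u\|_2^2\big)^{1/2}\ \ge\ \|w\|_2 .$$

A pair $w\in\mathcal W$ satisfying (2) and (3) is called *admissible*. Fix an admissible pair $\hat w=(\hat x,\hat u)$ with endpoints $\hat q$. The *Hamiltonian* and the *augmented Hamiltonian* are

$$H(w,p)=p f(w),\qquad \bar H(w,p,\lambda)=pf(w)+\lambda G(u),$$

where $p$ is a row vector.

**Assumption 2.2** *There are $\hat p\in W^{1,1}$ and $\hat\lambda\in L^\infty$ such that*

$$(-\hat p(0),\hat p(1))=F'(\hat q) \tag{5}$$

*and, a.e. on $[0,1]$,*

$$-\dot{\hat p}=H_x(\hat w,\hat p),\qquad H_u(\hat w,\hat p)+\hat\lambda G'(\hat u)=0, \tag{6}$$

$$\hat\lambda\ge0,\qquad \hat\lambda G(\hat u)=0. \tag{7}$$

From now on, $H$ and $\bar H$ are always evaluated at $\hat p(t)$ and $\hat\lambda(t)$, and we omit these arguments.

Let $M_0=\{t\in[0,1]: G(\hat u(t))=0\}$. The *critical cone* is

$$K=\big\{w\in\mathcal W:\ \dot x=f'(\hat w)w,\ \ H_u(\hat w)u=0\ \text{ a.e. on }[0,1];\ \ G'(\hat u)u\le0\ \text{ a.e. on }M_0\big\}.$$

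**Assumption 2.3** *There are $C>0$ and $\varepsilon>0$ such that, for a.a. $t\in m(\varepsilon)$,*

$$H(\hat x(t),u)-H(\hat x(t),\hat u(t))\ge C|u-\hat u(t)|^2\quad\text{if }\ G(u)\le0,\ \ |u-\hat u(t)|<\varepsilon. \tag{8}$$

The *quadratic form* of the problem is

$$\Omega(w)=\langle F''(\hat q)q,q\rangle+\int_0^1\langle\bar H_{ww}(\hat w)w,w\rangle\,\mathrm dt .$$

**Assumption 2.4** *There is $c_0>0$ such that $\Omega(w)\ge c_0\big(|x(0)|^2+\|u\|_2^2\big)$ for all $w\in K$.*

By Gronwall's inequality, there is a constant $L$ such that

$$\dot x=f_x(\hat w)x+g\quad\Longrightarrow\quad \|x\|_\infty\le L\big(|x(0)|+\|g\|_1\big). \tag{9}$$

Taking $g=f_u(\hat w)u$, we see that Assumption 2.4 provides a constant $c_1>0$ with

$$\tfrac12\Omega(w)\ge c_1\|w\|_*^2\qquad\text{for all } w\in K. \tag{10}$$

**Theorem 2.1** *Suppose that Assumptions 2.1–2.4 hold, and let $0<c<\min\{c_1,C\}$, with $C$ from (8) and $c_1$ from (10). Then there is $\delta>0$ such that every admissible $w=(x,u)$ with $\|w-\hat w\|_\infty<\delta$ satisfies*

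$$J(w)-J(\hat w)\ge c\big(\|x-\hat x\|_\infty^2+\|u-\hat u\|_2^2\big). \tag{11}$$

Theorem 2.1 of Osmolovskii (2022) asserts (11) for some $c>0$. The following example, which is not used in the proof, shows that the bound $\min\{c_1,C\}$ cannot be raised in general.

**Example 2.1** Given $\alpha,\beta>0$, minimize $x_2(1)-x_2(0)+\alpha|x(0)|^2$ subject to

$$\dot x_1=1,\qquad \dot x_2=x_1u+\beta u^2,\qquad -u\le0 .$$

Take $\hat x=(t,0)$, $\hat u=0$, $\hat p=(0,1)$, $\hat\lambda=t$. Then $K$ consists of the pairs $(\xi,0)$ with constant $\xi\in\mathbb R^2$, and the assumptions hold with $c_1=\alpha$ and $C=\beta$. The admissible pairs $(\hat x+\xi,0)$ have cost $\alpha|\xi|^2$, so (11) forces $c\le\alpha$. Next, let $x(0)=0$, and let $u=\sqrt\tau$ on $[0,\tau]$ and $u=0$ elsewhere. The cost is $(\beta+\sqrt\tau/2)\|u\|_2^2$, so letting $\tau\to0$ in (11) forces $c\le\beta$.

## 3. Proof of the main result

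Let $w\neq\hat w$ be admissible. Put $\Delta w=(\Delta x,\Delta u)=w-\hat w$, $\Delta q=q-\hat q$, and

$$\rho=\|\Delta w\|_\infty,\qquad \gamma=\|\Delta w\|_*^2,\qquad E=m(\sqrt\rho).$$

Let $\Delta u^0$ equal $0$ on $E$ and $\Delta u$ elsewhere, and let $\Delta w^0=(\Delta x,\Delta u^0)$. Then

$$\gamma=\|\Delta w^0\|_*^2+\int_E|\Delta u|^2\,\mathrm dt. \tag{12}$$

The slackness term and its integral outside $E$ are

$$s=-\hat\lambda G(u)\ge0,\qquad S=\int_{[0,1]\setminus E}s\,\mathrm dt .$$

The symbols $O$ and $o$ refer to $\rho\to0$ and are uniform over admissible $w$ and a.a. $t$. The Taylor remainders below have this uniformity because $\hat w,\hat p,\hat\lambda$ are essentially bounded and the data are of class $C^2$.

The sets $m(\eta)$ decrease to the empty set as $\eta\downarrow0$, so $\operatorname{meas}E=o(1)$. By the Cauchy–Schwarz inequality,

$$\int_E|\Delta w|\,\mathrm dt=o(\sqrt\gamma). \tag{13}$$

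### Step 1°. Expansion of the cost

By (2) and (6),

$$R:=\frac{\mathrm d}{\mathrm dt}(\hat p\,\Delta x)=H(w)-H(\hat w)-H_x(\hat w)\Delta x .$$

By (5), $\int_0^1R\,\mathrm dt=F'(\hat q)\Delta q$. Hence

$$J(w)-J(\hat w)=\tfrac12\langle F''(\hat q)\Delta q,\Delta q\rangle+\int_0^1R\,\mathrm dt+o(\gamma). \tag{14}$$

Outside $E$ we expand $\bar H$. Since $H(w)=\bar H(w)+s$, $H(\hat w)=\bar H(\hat w)$, $H_x=\bar H_x$ and $\bar H_u(\hat w)=0$, we have

$$R=\tfrac12\langle\bar H_{ww}(\hat w)\Delta w,\Delta w\rangle+s+o(|\Delta w|^2). \tag{15}$$

On $E$ we use (8), which applies once $\rho$ and $\sqrt\rho$ are less than $\varepsilon$. With the mean value theorem, it gives

$$\begin{aligned}R&=\big[H(\hat x,u)-H(\hat x,\hat u)\big]+\big[H(x,u)-H(\hat x,u)-H_x(\hat w)\Delta x\big]\\&\ge C|\Delta u|^2-O(|\Delta x|\,|\Delta w|).\end{aligned} \tag{16}$$

By (13), the last term has integral $o(\gamma)$ over $E$. So does the integrand of $\Omega(\Delta w^0)$, which is $O(|\Delta x|^2)$ on $E$. Substituting (15) and (16) into (14), we obtain

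$$J(w)-J(\hat w)\ge\tfrac12\Omega(\Delta w^0)+C\int_E|\Delta u|^2\,\mathrm dt+S-o(\gamma). \tag{17}$$

### Step 2°. Distance to the critical cone

We construct $\tilde w=(y,v)\in K$ such that

$$\|\tilde w-\Delta w^0\|_*^2=o(\gamma+S). \tag{18}$$

Put $a=G'(\hat u)$. By Assumption 2.1, $G'$ does not vanish on the compact set $\{z\in\mathbb R^m: G(z)=0,\ |z|\le\|\hat u\|_\infty\}$. Hence $|a|$ and $1/|a|$ are essentially bounded on $M_0$. On $M_0\setminus E$, project $\Delta u$ onto a hyperplane or a half-space:

$$v=\Delta u-r\,\frac{a^{\top}}{|a|^2},\qquad r=\begin{cases}a\Delta u&\text{if }\hat\lambda>0,\\ \max\{a\Delta u,0\}&\text{if }\hat\lambda=0.\end{cases} \tag{19}$$

At all other times put $v=\Delta u^0$; in particular, $v=0$ on $E$. Then $v\in L^\infty$, $av\le0$ a.e. on $M_0$, and $H_u(\hat w)v=-\hat\lambda av=0$ a.e. on $[0,1]$. Therefore $\tilde w=(y,v)\in K$, where $y$ solves

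$$\dot y=f_x(\hat w)y+f_u(\hat w)v,\qquad y(0)=\Delta x(0).$$

To estimate $r$, note that on $M_0$

$$a\Delta u=G(u)+O(|\Delta u|^2),\qquad G(u)\le 0,\qquad G(u)=O(\rho).$$

Let $t\in M_0\setminus E$. If $\hat\lambda=0$, it follows that $r=O(|\Delta u|^2)$. If $\hat\lambda>0$, then $\hat\lambda|a|=|H_u(\hat w)|$ is positive, and hence at least $\sqrt\rho$ because $t\notin E$. Thus $1/\hat\lambda=O(\rho^{-1/2})$ and

$$G(u)^2=\frac{|G(u)|}{\hat\lambda}\,s=O(\sqrt\rho)\,s. \tag{20}$$

In both cases $r^2\le O(\sqrt\rho)\,s+O(\rho^2)|\Delta u|^2$. Integrating over $M_0\setminus E$ gives

$$\|v-\Delta u^0\|_2^2=o(\gamma+S). \tag{21}$$

Finally, $\Delta\dot x=f_x(\hat w)\Delta x+f_u(\hat w)\Delta u+O(|\Delta w|^2)$. Apply (9) to $y-\Delta x$, and use (21), (13) and $\gamma\le2\rho^2$:

$$\|y-\Delta x\|_\infty=O\Big(\|v-\Delta u^0\|_2+\int_E|\Delta u|\,\mathrm dt+\gamma\Big)=o\big(\sqrt{\gamma+S}\big).$$

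Together with (21), this proves (18).

### Step 3°. Conclusion

Let $\Phi=\frac12\Omega-c_1\|\cdot\|_*^2$ and $d=\|\tilde w-\Delta w^0\|_*$. The bilinear form associated with $\Omega$ is bounded in the norm $\|\cdot\|_*$, and $\|\Delta w^0\|_*\le\sqrt\gamma$. Hence, by the triangle inequality and (18),

$$|\Phi(\tilde w)-\Phi(\Delta w^0)|=O\big(\sqrt\gamma\,d+d^2\big)=o(\gamma+S).$$

Since $\Phi(\tilde w)\ge0$ by (10), we get $\frac12\Omega(\Delta w^0)\ge c_1\|\Delta w^0\|_*^2-o(\gamma+S)$. Insert this into (17) and use (12):

$$J(w)-J(\hat w)\ge\big(\min\{c_1,C\}-o(1)\big)\gamma+\big(1-o(1)\big)S .$$

As $S\ge0$ and $c<\min\{c_1,C\}$, the right-hand side is at least $c\gamma$ for all sufficiently small $\rho$. This is (11). □

**Remark 3.1** The argument also proves the version with several constraints stated in Osmolovskii and Veliov (2025, Theorem 4.2 of the arXiv version). Its setting differs from ours as follows:

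- $G=(G_1,\dots,G_k)^\top$, and $\hat\lambda$ is a row vector;
- the gradients of the active constraints are linearly independent at each point of $U=\{z: G(z)\le0\}$;
- the cone $K$ requires $G_j'(\hat u)u\le0$ wherever $G_j(\hat u)=0$;
- the set $m(\eta)$ is replaced throughout, including in Assumption 2.3, by $\{t: 0<\hat\lambda_j(t)\le\eta\text{ for some }j\}$.

Estimate (13) and Steps 1° and 3° are unchanged. In Step 2°, keep $v=0$ on $E$. For $t\notin E$, let $A$ be the matrix whose rows are the active gradients $G_j'(\hat u(t))$. Define $r_j$ for each active $j$ as in (19), and put

$$v=\Delta u-A^\top(AA^\top)^{-1}r,$$

with $v=\Delta u$ if no constraint is active.

For each of the finitely many index sets $I$, the gradients $G_j'$, $j\in I$, are independent on the compact set $\{z\in U: |z|\le\|\hat u\|_\infty,\ G_j(z)=0\text{ for }j\in I\}$. Hence $A^\top(AA^\top)^{-1}$ is essentially bounded. Outside $E$, each $\hat\lambda_j$ is either zero or greater than $\sqrt\rho$, and $\hat\lambda_j|G_j(u)|\le s$. So the bound on $r^2$ holds for every $r_j^2$, and (21) and (18) follow as before.

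## References

Bonnans, J.F. and Osmolovskii, N.P. (2010) Second-order analysis of optimal control problems with control and initial-final state constraints. *J. Convex Anal.* **17**, 885–913.

Casas, E., Mateos, M. and Tröltzsch, F. (2003) Necessary and sufficient optimality conditions for optimization problems in function spaces and applications to control theory. *ESAIM: Proceedings* **13**, 18–30.

Dontchev, A.L., Hager, W.W., Poore, A.B. and Yang, B. (1995) Optimality, stability, and convergence in nonlinear control. *Appl. Math. Optim.* **31**, 297–326.

Osmolovskii, N.P. (1975) Second-order conditions for a weak local minimum in an optimal control problem (necessity, sufficiency). *Dokl. Akad. Nauk SSSR* **225**, 2, 259–262.

Osmolovskii, N.P. (2011) Sufficient quadratic conditions of extremum for discontinuous controls in optimal control problems with mixed constraints. *J. Math. Sci.* **173**, 1–106.

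Osmolovskii, N.P. (2012) Second-order sufficient optimality conditions for control problems with linearly independent gradients of control constraints. *ESAIM: Control, Optimisation and Calculus of Variations* **18**, 2, 452–482.

Osmolovskii, N.P. (2022) A second-order sufficient condition for a weak local minimum in an optimal control problem with an inequality control constraint. *Control and Cybernetics* **51**, 2, 151–169.

Osmolovskii, N.P. and Veliov, V.M. (2025) Strong metric subregularity of the optimality mapping and second-order sufficient optimality conditions in extremal problems with constraints. *Communications in Optimization Theory* **2025**, Article 31; arXiv:2411.09395.
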